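\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\setcitestyle{authoryear,open={(},close={)}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}

\title{The Admissible Estimators of the Extreme Value Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the extreme value index are usually ranked by their asymptotic mean squared error at the optimal number of top order statistics. This error depends on an unknown second-order parameter $\rho$. For every real value of the index, we determine all estimators that cannot be improved for all $\rho$ at once. The competitors are all location and scale invariant functions of the top order statistics that obey a central limit theorem of the usual form. The admissible bias functions are explicit products, built from a Blaschke product with real zeros and the Stieltjes transform of a probability measure. Every other estimator is beaten in both variance and bias by an admissible smoothed Pickands estimator. The same classification holds for scale invariant estimators of a positive index, where a nonnegative kernel is admissible exactly when it is a Bernstein function on the logarithmic scale. The Hill, least squares and maximum likelihood estimators are admissible. The probability-weighted moment estimator, the averaged Hill estimator and the conditional value-at-risk (CVaR) based Pickands estimators with beta measures are not. If $\rho$ ranges over a bounded interval, no estimator in the class is admissible.
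\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X_1,\ldots,X_n$ be independent random variables with a common distribution function (d.f.) $F$, and write $X_1^{(n)}\geq\cdots\geq X_n^{(n)}$ for their order statistics. If the sample maximum, suitably shifted and scaled, has a nondegenerate limit law, then that law is of the type
\[
 G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0,
\]
for a real number $\gamma$, the \textit{extreme value index}. Excesses over a high threshold are then approximately generalized Pareto with shape $\gamma$ \citep{BdH,Pickands}. One therefore estimates $\gamma$ from the top $m+1$ order statistics, where $m\to\infty$ and $m/n\to0$.

The available estimators include those of \citet{Hill} and \citet{Pickands}, the maximum likelihood (ML) estimator \citep{Smith,DFdH}, the probability-weighted moment (PWM) estimator \citep{HW}, and many smoothed versions \citep{CDM,Drees95,RS,Segers}. They all come with a limit theorem of the same form:
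\begin{equation}\label{eq:clt}
 \sqrt m\,(T_m-\gamma)\Rightarrow\mathcal N\bigl(r\,b(\tau),\,v\bigr)
 \qquad\text{when }\sqrt m\,A(n/m)\to r .
\end{equation}
Here $A$ measures the distance of $F$ from the limit model, $|A|$ is regularly varying with index $\rho$, and $\tau=-\rho$ throughout the paper. The variance $v$ and the bias function $b$ may depend on $\gamma$. \citet{dHP} compared several estimators, each at its own optimal $m$, and found that the winner depends on $(\gamma,\rho)$. It has since become customary to support a new estimator by displaying the parameter region in which it beats older ones; see, for example, \citet{BGP} and \citet{PV}.

\citet{LP} replaced the order statistics in the estimator of \citet{Segers} by their running means, the empirical conditional value-at-risk (CVaR). Their estimator depends on a smoothing measure. They report that the equation which yields the optimal measure for Segers has no solution in their setting. They therefore search numerically among beta measures, using the working value $\rho=-1$. This leaves open which measures are worth using when $\rho$ is unknown, and the same question can be asked of the whole literature: which estimators satisfying \eqref{eq:clt} cannot be improved for all $\rho$ simultaneously?

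We answer this question for every real $\gamma$. Put $\sigma=\max(1+\gamma,-\gamma)$. Among location and scale invariant estimators, the admissible bias functions are exactly
\begin{equation}\label{eq:b}
 b(\tau)=\frac{\sigma\,\theta^{\tau}}{(1+\tau)(\sigma+\tau)}\;
 \prod_j\frac{1-\tau/\tau_j}{1+\tau/(1+\tau_j)}\;
 \int\frac{\pi(dx)}{1+x\tau},
\end{equation}
where $0<\theta\leq1$, $\tau_j>0$, $\sum_j1/\tau_j<\infty$, and $\pi$ is a probability measure on $[0,1]$. The corresponding variance is
\begin{equation}\label{eq:v}
 v=\frac{\sigma^2}{\theta}\,\prod_j\Bigl(1+\frac1{\tau_j}\Bigr)^2
 \iint\frac{x+y}{x+y-xy}\,\pi(dx)\pi(dy),
\end{equation}
where the integrand equals $1$ at $x=y=0$. Every such pair is attained by an explicit mixture of Pickands estimators, and every other estimator is dominated by one of these mixtures. The competitors need not be linear in the log-spacings or differentiable in any sense.

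The closest earlier results optimize the variance alone, or fix $\rho$. \citet{CDM} found the best nonnegative kernel for a known $\rho$ and $\gamma>0$. \citet{Drees98a,Drees98b} characterized the smooth tail functionals of minimal variance and showed how to build estimators with prescribed asymptotics. \citet{Segers} minimized the variance in his class, with and without the constraint of zero bias at one given $\rho$. For heavy tails, the preprint \citet{Honest} describes the removal of finitely many bias terms as a projection onto M\"untz polynomials. In other statistical problems, admissible linear procedures were described by \citet{Cohen} and \citet{Cline}. We know of no earlier description of the admissible estimators of $\gamma$.

Section \ref{sec:est} defines the smoothed estimators. Section \ref{sec:large} determines which bias functions can occur in \eqref{eq:clt} and the least variance for each. Section \ref{sec:adm} contains the classification, Section \ref{sec:comp} applies it to known estimators, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

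\section{Smoothing the Pickands Estimators with a Kernel}\label{sec:est}
Let $\Lambda$ be the set of signed measures $\lambda$ on $(0,1]$ with total mass zero, $\int\log(1/t)\lambda(dt)=1$, and $\int t^{-1/2-\epsilon}|\lambda|(dt)<\infty$ for some $\epsilon>0$. With $Y_k^{(n)}=k^{-1}\sum_{i\leq k}X_i^{(n)}$, the estimator of \citet{LP} is
\begin{equation}\label{eq:cvar}
 \int\log\bigl(Y^{(n)}_{\lfloor c\lceil tm\rceil\rfloor}-Y^{(n)}_{\lceil tm\rceil}\bigr)\lambda(dt),
 \qquad 0<c<1,\quad\lambda\in\Lambda .
\end{equation}
Writing $X$ in place of $Y$ gives the estimator of \citet{Segers}. We shall see that a fixed ratio $c$ prevents admissibility when $\gamma>-1/2$. We therefore mix Pickands estimators along a geometric grid, as in \citet{Drees95}, and let the ratio tend to one, as in \citet{Segers}.

A \textit{kernel} is a real function $K\in L^2(0,1)$ with $\int_0^1K(t)dt=1$. It may change sign. We write $\|\cdot\|$ for the $L^2$ norm and
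\[
 \M K(z)=\int_0^1K(t)t^z\,dt,\qquad z\in\HH:=\{z\in\mathbb C:\operatorname{Re}z>-1/2\},
\]
for the Mellin transform. Put
\[
 L=\frac1{\log m},\qquad c_m=e^{-L},\qquad N=\lceil\log m\cdot\log\log m\rceil,\qquad k_j=\lfloor mc_m^j\rfloor+1,
\]
and consider the Pickands estimators
\[
 P_j=\frac1L\log\frac{X^{(n)}_{k_{j+2}}-X^{(n)}_{k_{j+1}}}{X^{(n)}_{k_{j+1}}-X^{(n)}_{k_j}},\qquad 0\leq j<N .
\]

\begin{definition}\label{def:est}
For a kernel $K$ and $\sigma\geq1/2$, let
\[
 \kappa_j=\int_{c_m^{j+1}}^{c_m^j}K(t)dt,\qquad
 q_j=(1-c_m^\sigma)\sum_{i=0}^jc_m^{\sigma(j-i)}\kappa_i,\qquad
 p_j=\Bigl(1-\frac jN\Bigr)_+q_j .
\]
The smoothed Pickands estimator with kernel $K$ is
\[
 \widehat\gamma_{n,m}(K,\sigma)=\sum_{j=0}^{N-1}p_jP_j\Big/\sum_{j=0}^{N-1}p_j ,
\]
with the value $0$ whenever this expression is undefined.
\end{definition}

\section{Large Sample Properties}\label{sec:large}
\subsection{Standard Estimators}
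Let $U(t)=F^{-1}(1-1/t)$ and $h_\gamma(y)=(y^{-\gamma}-1)/\gamma$, with $h_0(y)=\log(1/y)$. We use the second-order condition of \citet{Segers} and \citet{LP}, in the nondegenerate case with $\rho<0$.

\begin{condition}\label{cond1}
The function $U$ is eventually absolutely continuous, with $a(t)=tU'(t)>0$. There are $\gamma\in\R$, $\rho<0$ and a function $A$ of constant sign, with $|A|$ regularly varying of index $\rho$, such that
\[
 \lim_{t\to\infty}\frac{\log a(t/y)-\log a(t)+\gamma\log y}{A(t)}=h_\rho(y),\qquad y>0 .
\]
\end{condition}

\begin{condition}\label{cond2}
The sequence $m=m(n)$ satisfies $m\to\infty$, $m/n\to0$ and $\sqrt m\,A(n/m)\to r\in\R$.
\end{condition}

By Theorem B.2.2 of \citet{dHF}, the limit relation in Condition \ref{cond1} is equivalent to the existence of $C>0$ such that
\begin{equation}\label{eq:eta}
 a(t)=Ct^\gamma e^{\eta(t)},\qquad \eta(t)\sim A(t)/\rho\quad(t\to\infty).
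\end{equation}

\begin{definition}\label{def:std}
Let $T=(T_m)$ be a sequence of location and scale invariant measurable functions of $m+1$ variables, evaluated at $X_1^{(n)},\ldots,X_{m+1}^{(n)}$. We call $T$ standard at $\gamma$ if there are $v\geq0$ and a continuous function $b$ on $[0,\infty)$ with $b(0)=1$ such that \eqref{eq:clt} holds whenever Conditions \ref{cond1} and \ref{cond2} hold with this $\gamma$.
\end{definition}

The normalization $b(0)=1$ says that the estimator follows a small shift of the index. It excludes superefficiency of Hodges' type. Bias corrections that use a working value of $\rho$ are covered by the definition. Corrections that estimate $\rho$ from a much larger part of the sample, as in \citet{CGP}, are not functions of the top $m+1$ observations and are not covered.

\subsection{The Variance Bound}
From now on,
\[
 \sigma=\sigma(\gamma)=\max(1+\gamma,-\gamma).
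\]
Although Definition \ref{def:std} imposes no structure on $T$, every standard estimator has a kernel.

\begin{theorem}\label{thm:bound}
Let $T$ be standard at $\gamma\in\R$. There is a unique kernel $K$ such that
\begin{equation}\label{eq:kernel}
 b(\tau)=\frac{\sigma}{\sigma+\tau}\,\M K(\tau),\qquad\tau\geq0 .
\end{equation}
Moreover, $v\geq\sigma^2\|K\|^2$.
\end{theorem}

\subsection{Asymptotic Normality}
The bound is attained for every kernel, and the value of $\gamma$ need not be known.

\begin{theorem}\label{thm:normal}
\textup{(i)} For every kernel $K$ and every $\gamma\in\R$, the estimator $\widehat\gamma_{n,m}(K,\sigma(\gamma))$ is standard at $\gamma$, with bias function \eqref{eq:kernel} and variance $\sigma^2\|K\|^2$.

\textup{(ii)} Let $\gamma\mapsto K_\gamma$ be an $L^2$-continuous family of kernels on an open interval $\Gamma$. Let $\bar\gamma$ be $P_0$ rounded to the nearest multiple of $m^{-1/4}$. Then $\widehat\gamma_{n,m}(K_{\bar\gamma},\sigma(\bar\gamma))$, taken to be $0$ if $\bar\gamma\notin\Gamma$, is standard at every $\gamma\in\Gamma$, with kernel $K_\gamma$ and variance $\sigma^2\|K_\gamma\|^2$.
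\end{theorem}

\section{The Admissible Kernel Selection}\label{sec:adm}
The asymptotic mean squared error (AMSE) of a standard estimator is $v/m+b^2(\tau)A^2(n/m)$. Up to a factor that is common to all estimators, its minimum over $m$ is asymptotically
\[
 R_T(\tau)=\bigl(v^{\tau}|b(\tau)|\bigr)^{2/(1+2\tau)} .
\]
This is the criterion of \citet{dHP}.

\begin{definition}
Fix $\gamma$ and an interval $I\subset[0,\infty)$. A standard estimator $T'$ dominates a standard estimator $T$ on $I$ if $R_{T'}\leq R_T$ on $I$, with strict inequality somewhere in $I$. If no standard estimator dominates $T$, then $T$ is admissible on $I$. When $I$ is not mentioned, it is $[0,\infty)$.
\end{definition}

Our main result also allows for prior knowledge of the form $\rho\leq-\tau_*$.

\begin{theorem}\label{thm:main}
Let $\gamma\in\R$, $\tau_*\geq0$ and $I=[\tau_*,\infty)$, and let $T$ be standard at $\gamma$.

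\textup{(i)} $T$ is admissible on $I$ if and only if \eqref{eq:b} and \eqref{eq:v} hold for
\begin{itemize}
\item a number $\theta\in(0,1]$;
\item an empty, finite or infinite sequence of positive numbers $\tau_j\in I$, repetitions allowed, with $\sum_j1/\tau_j<\infty$;
\item a probability measure $\pi$ on $[0,1/(1+\tau_*)]$.
\end{itemize}
Every such choice is realized by an estimator $\widehat\gamma_{n,m}(K,\sigma)$.

\textup{(ii)} If $T$ is not admissible on $I$, then some estimator $\widehat\gamma_{n,m}(K,\sigma)$ that is admissible on $I$ has variance $v'<v$ and a bias function with $|b'|\leq|b|$ on $I$. The last inequality is strict at every positive $\tau\in I$ with $b(\tau)\neq0$.
\end{theorem}

The improvement in (ii) holds with the same $m$ and for every $r$. Hence the classification is unchanged if one compares $v+r^2b^2(\tau)$ at a common $m$, as \citet{LP} do. It is also unchanged if domination is required jointly in $(\gamma,\rho)$. Indeed, if $T'$ dominates $T$ at $\gamma_0$, use $T'$ on the event $|T_m-\gamma_0|\leq m^{-1/4}$ and $T$ otherwise. This improves $T$ at $\gamma_0$ and alters no limit law elsewhere.

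Each parameter has a simple meaning. The factor $\theta^\tau$ amounts to using $\theta m$ order statistics in place of $m$. Each $\tau_j$ cancels the bias at $\rho=-\tau_j$. The measure $\pi$ forms the mixture $K^\pi=\int K^{(x)}\pi(dx)$ of the kernels
\begin{equation}\label{eq:Kx}
 K^{(0)}(t)=1,\qquad K^{(x)}(t)=\frac{1-t^{1/x-1}}{1-x}\quad(0<x<1),\qquad K^{(1)}(t)=\log\frac1t ,
\end{equation}
which for $0<x<1$ are the optimal kernels of \citet{CDM}. Direct integration gives
\begin{equation}\label{eq:Kx2}
 \M K^{(x)}(z)=\frac1{(1+z)(1+xz)},\qquad
 \langle K^{(x)},K^{(y)}\rangle=\frac{x+y}{x+y-xy}.
\end{equation}

Recall that a \textit{Bernstein function} is a nonnegative function on $(0,\infty)$ whose derivative is the Laplace transform of a positive measure on $[0,\infty)$.

\begin{corollary}\label{cor:test}
Let $T$ be standard, with kernel $K$.

\textup{(a)} If $\M K$ has a nonreal zero in $\HH$, then $T$ is inadmissible.

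\textup{(b)} Suppose that $b>0$ on $[0,\infty)$, as is the case when $K\geq0$, and let $\theta$ be the right endpoint of the support of $K$. Then $T$ is admissible if and only if $v=\sigma^2\|K\|^2$ and $s\mapsto K(\theta e^{-s})$ is almost everywhere equal to a Bernstein function. In that case
\begin{equation}\label{eq:sandwich}
 \theta^\tau(1+\tau)^{-2}\leq\M K(\tau)\leq\theta^\tau(1+\tau)^{-1},\qquad\tau\geq0 .
\end{equation}
\end{corollary}

Bernstein functions are concave, so part (b) limits the amount of useful smoothing. An admissible nonnegative kernel cannot vanish faster than linearly at the threshold.

Published comparisons often display only a bounded range of $\rho$. On such a range every estimator can be beaten.

\begin{theorem}\label{thm:bounded}
Let $T$ be standard at $\gamma$ and let $\tau_0>0$. For each integer $l\geq1$ there is a standard estimator $T^{l}$ such that, for $0\leq\tau\leq\tau_0$,
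\[
 R_{T^l}(\tau)\leq Q(\tau)^{2l}R_T(\tau),\qquad
 Q(\tau)=\Bigl(1+\frac1{\tau_0}\Bigr)\Bigl(\frac{\tau_0-\tau}{\tau_0+1+\tau}\Bigr)^{1/(1+2\tau)} .
\]
The function $Q$ decreases strictly from $Q(0)=1$ to $Q(\tau_0)=0$. Thus no standard estimator is admissible on a bounded interval of positive length. On a compact subset of $(0,\infty)$, the risk can be reduced uniformly by any prescribed factor.
\end{theorem}

\begin{proof}
Multiply $\M K$ by the $l$-th power of $(1-z/\tau_0)/\{1+z/(1+\tau_0)\}$. This function is bounded on $\HH$ and has modulus $1+1/\tau_0$ on the boundary. By the Paley--Wiener theorem, recalled in Appendix \ref{app:bound}, the product is the Mellin transform of a kernel of norm $(1+1/\tau_0)^l\|K\|$. Theorems \ref{thm:bound} and \ref{thm:normal} now give the inequality. With $x=(1+2\tau)/(1+2\tau_0)$,
\[
 \log Q(\tau)=\log\Bigl(1+\frac1{\tau_0}\Bigr)-\frac2{1+2\tau_0}\cdot\frac{\operatorname{artanh}x}{x},
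\]
and $x^{-1}\operatorname{artanh}x$ is strictly increasing on $(0,1)$. Finally, $R_T$ has only isolated zeros, by \eqref{eq:kernel}.
\end{proof}

For heavy tails it is common to ask for scale invariance only. We call $T$ \textit{scale-standard} at $\gamma>0$ if it satisfies Definition \ref{def:std} with two changes: location invariance is dropped, and the limit relation in Condition \ref{cond1} is replaced by $a(t)/U(t)-\gamma\sim A(t)$.

\begin{theorem}\label{thm:heavy}
Theorems \ref{thm:bound}, \ref{thm:normal}\textup{(i)}, \ref{thm:main} and \ref{thm:bounded} and Corollary \ref{cor:test} hold within the class of scale-standard estimators, after the following changes. The factor $\sigma/(\sigma+\tau)$ is deleted from the bias, $\sigma^2$ becomes $\gamma^2$ in the variance, and $\widehat\gamma_{n,m}(K,\sigma)$ is replaced by the kernel estimator
\begin{equation}\label{eq:cdm}
 \sum_{i=1}^m\Bigl(\int_{(i-1)/m}^{i/m}K(t)dt\Bigr)\,i\log\frac{X_i^{(n)}}{X_{i+1}^{(n)}} .
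\end{equation}
\end{theorem}

\section{Comparison of Estimators}\label{sec:comp}
Admissibility depends only on the pair $(b,v)$, so it can be read off from published limit theorems. Table \ref{tab} collects the conclusions, which we justify below.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Estimator & Range & Admissible\\
\midrule
\textit{Location and scale invariant} & & \\
Maximum likelihood & $\gamma>-1/2$ & yes\\
Probability-weighted moments & $\gamma<1/2$ & no\\
Pickands and generalized Pickands, fixed $c$ & $\gamma>-1/2$ & no\\
CVaR-based, any $\lambda\in\Lambda$ & $|\gamma|<1/2$ & no\\
CVaR-based, beta measure & $\gamma<1/2$ & no\\
\midrule
\textit{Scale invariant, $\gamma>0$} & & \\
Hill & & yes\\
Least squares & & yes\\
Kernel proportional to $(1-t^u)^\beta$ & $u>0$, $\beta\geq0$ & iff $\beta\leq1$\\
Averaged Hill & & no\\
Mean of order $p\neq0$ & $p\gamma<1/2$ & no\\
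\bottomrule
\end{tabular}
\caption{Admissibility when $\rho<0$ is unknown.}\label{tab}
\end{table}

We begin with \eqref{eq:cvar}. By Corollary 3.1 of \citet{LP}, it is standard at every $\gamma<1/2$. With $\tilde h_\gamma=h_\gamma/(1-\gamma)$, their bias term simplifies to
\begin{equation}\label{eq:bcvar}
 b(z)=\frac{\tilde h_{\gamma-z}(c)}{\tilde h_\gamma(c)}\int\frac{1-t^z}{z}\,\lambda(dt).
\end{equation}
To see this, insert $H_{\gamma,\rho}=(h_{\gamma+\rho}-h_\gamma)/\rho$ and $\Delta_ch_\gamma(t)=t^{-\gamma}\tilde h_\gamma(c)$ in their formula for $B(c,\gamma,\rho,\lambda)$. Their beta measure is given by $\lambda(0,t]=t^{\alpha-1}(1-t)^{\beta-1}/\mathrm{Beta}(\alpha-1,\beta)$, and it lies in $\Lambda$ for $\alpha>3/2$ and $\beta>1$.

\begin{corollary}\label{cor:cvar}
For any $0<c<1$ and $\lambda\in\Lambda$, there is a single estimator that dominates \eqref{eq:cvar} at every $\gamma\in(-1/2,1/2)$. If $\lambda$ is a beta measure, then \eqref{eq:cvar} is inadmissible at every $\gamma<1/2$.
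\end{corollary}

\begin{proof}
Let $\phi_\gamma(z)=(1+z/\sigma)b(z)$ be the Mellin transform of the kernel. Fix a multiple $\omega\geq2$ of $2\pi/\log(1/c)$. For $|\gamma|<1/2$, formula \eqref{eq:bcvar} shows that $\phi_\gamma$ vanishes at $\gamma\pm i\omega\in\HH$. Put $x=z+1/2$, $\delta=\gamma+1/2\in(0,1)$, and
\[
 f=\frac{2\delta x}{x^2+\delta^2+\omega^2},\qquad
 g=\frac{2\delta x}{1/4+\delta^2+\omega^2},\qquad
 \psi_\gamma=\phi_\gamma\cdot\frac{1+f}{1-f}\cdot\frac{1-g}{1+g}.
\]
Here $(1-f)/(1+f)$ is the Blaschke product with zeros $\gamma\pm i\omega$, and $(1-g)/(1+g)$ is a Blaschke factor with a real zero. Also $f=g$ at $z=0$. Hence $\psi_\gamma$ is the Mellin transform of a kernel with the same norm. For $z=\tau>0$ we have $0<f<g<1/f$, so $|\psi_\gamma(\tau)|<|\phi_\gamma(\tau)|$ unless both vanish. On the boundary of $\HH$, the function $\psi_\gamma(z)$ is continuous in $\gamma$ and is $O(|z|^{-2})$, locally uniformly in $\gamma$. The new kernels are therefore $L^2$-continuous in $\gamma$, and Theorem \ref{thm:normal}(ii) supplies the estimator.

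For a beta measure, the integral in \eqref{eq:bcvar} is $\mathrm{Beta}(\alpha-1+z,\beta)/\mathrm{Beta}(\alpha-1,\beta)$. Thus $\phi_\gamma(\tau)$ is positive and of exact order $\tau^{-1-\beta}$ as $\tau\to\infty$. Since $\beta>1$, this contradicts \eqref{eq:sandwich} for every $\theta$.
\end{proof}

The gain need not be large. For $\gamma=0$, $\alpha=\beta=2$ and $c\to1$, the kernel of \eqref{eq:cvar} tends to the admissible kernel $K^{(1/2)}$. The objective that \citet{LP} minimize numerically, $v+r^2b^2(\bar\tau)$ for given $r\neq0$ and $\bar\tau>0$, can now be minimized over all standard estimators. By Theorems \ref{thm:bound} and \ref{thm:normal}, this is a quadratic problem in $K$. Its minimum is $\sigma^2(1+\mu)$, attained at
\[
 K(t)=1-\mu\{(1+\bar\tau)t^{\bar\tau}-1\},\qquad
 \frac1\mu=\frac{(\sigma+\bar\tau)^2(1+\bar\tau)^2}{r^2}+\frac{\bar\tau^2}{1+2\bar\tau}.
\]

The estimators of \citet{Segers}, which include that of Pickands, have the bias \eqref{eq:bcvar} with $h$ in place of $\tilde h$. Corollary \ref{cor:test}(a) applies to them when $\gamma>-1/2$. The ML estimator has $b(\tau)=(1+\gamma)/\{(1+\tau)(1+\gamma+\tau)\}$ and $v=(1+\gamma)^2$, so it is admissible, with $K=1$. The PWM estimator has
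\[
 b(\tau)=\frac{(1-\gamma)(2-\gamma)}{(1-\gamma+\tau)(2-\gamma+\tau)};
\]
see Theorems 3.4.2 and 3.6.1 of \citet{dHF} for both estimators. Partial fractions give $K(e^{-s})=C_1e^{\gamma s}+C_2e^{-(1-\gamma)s}$, where $C_1$ is a positive multiple of $\sigma-1+\gamma$. This function grows exponentially if $\gamma>0$ and tends to zero if $\gamma\leq0$. It is never a Bernstein function.

The scale invariant cases follow from Corollary \ref{cor:test}(b). The Hill estimator has kernel $K^{(0)}$ and variance $\gamma^2$. The least squares estimator \citep{KR} has kernel $K^{(1)}$ and variance $2\gamma^2$. The function $(1-e^{-us})^\beta$ is a composition of Bernstein functions for $\beta\leq1$ and is not concave for $\beta>1$. So the Epanechnikov kernel is admissible, while the biweight and triweight kernels are not. For the averaged Hill estimator \citep{RS}, $K(e^{-s})$ is proportional to $\min(s,s_0)$ for some $s_0>0$, which is not differentiable.

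The mean-of-order-$p$ estimator \citep{BGP,PV} has kernel $(1-p\gamma)t^{-p\gamma}$, and $e^{p\gamma s}$ is a Bernstein function only for $p=0$. For $p>0$ there is a simple improvement. With $w=p\gamma/(1-p\gamma)\in(0,1)$, the estimator has $b(\tau)=1/\{1+(1+w)\tau\}$ and $v=\gamma^2/(1-w^2)$. The admissible kernel $(1-w)K^{(0)}+wK^{(1)}$ gives
\[
 v'=(1-w^4)\,v,\qquad b'(\tau)=\Bigl\{1-\frac{w^2\tau^2}{(1+\tau)^2}\Bigr\}b(\tau).
\]

\section{Conclusion}\label{sec:concl}
We have found the minimal complete class for the comparison of standard estimators at their optimal levels. An admissible estimator mixes the kernels \eqref{eq:Kx}, and may then cancel the bias at a discrete set of values of $\rho$ at the least possible cost in variance. Every other design can be improved for all $\rho$ at once. On a bounded range of $\rho$, the criterion has no admissible estimator at all, so superiority on such a range cannot single out a best procedure.

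These statements are asymptotic. In particular, the optimal $m$ for the estimators in Theorem \ref{thm:bounded} grows geometrically with $l$, so large gains need very large samples. The classification does not cover procedures with nonnormal limit laws, or bias corrections that estimate $\rho$ at a higher level.

\appendix
\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}
We use the following facts about the Hardy space $H^2$ of the half-plane $\HH$ \citep[Chapter 11]{Duren}. By the Paley--Wiener theorem, $\M$ is an isometry from complex $L^2(0,1)$ onto $H^2$, with
\[
 \|\phi\|^2=\frac1{2\pi}\int_\R|\phi(-1/2+iy)|^2dy .
\]
Real functions correspond to the space $\mathcal H$ of those $\phi\in H^2$ that are real on the real axis. For real $u>-1/2$, the Blaschke factor $(z-u)/(z+1+u)$ has modulus one on the boundary. If $\phi\in H^2$ vanishes at the zeros of a Blaschke product, counted with multiplicity, then the quotient belongs to $H^2$ and has the same norm.

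The first lemma is the usual argument behind convolution theorems. Local experiments were used for risk bounds in extreme value theory by \citet{Drees01}.

\begin{lemma}\label{lem:lecam}
Let $Z_m=Z_m(\xi_1,\ldots,\xi_m)\Rightarrow\mathcal N(0,v)$ for independent uniform variables $\xi_i$. Let $\mathcal G\subset L^2(0,1)$. Suppose that each $g\in\mathcal G$ is the score at $\delta=0$ of a family of densities $(f_\delta)_{\delta\geq0}$ on $(0,1)$, with $f_0=1$, that is differentiable in quadratic mean. Suppose also that $Z_m\Rightarrow\mathcal N(s\mu(g),v)$ under sampling from $f_{s/\sqrt m}$, for every $s>0$. Then there is a real $J\in L^2(0,1)$ with $\int J=0$, $\|J\|^2\leq v$ and $\langle J,g\rangle=\mu(g)$ for all $g\in\mathcal G$.
\end{lemma}

\begin{proof}
Take $g_1,\ldots,g_k\in\mathcal G$. Along a subsequence, $Z_m$ and the sums $m^{-1/2}\sum_ig_j(\xi_i)$ converge jointly to some $(Z,W_1,\ldots,W_k)$. Local asymptotic normality and Le Cam's third lemma \citep[Theorems 7.2 and 6.6]{vdV} give
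\[
 E\bigl[Z\exp(sW_j-s^2\|g_j\|^2/2)\bigr]=s\mu(g_j),\qquad s\geq0 .
\]
Since $Z\in L^2$, we may differentiate at $s=0$, which gives $E[ZW_j]=\mu(g_j)$. By the Cauchy--Schwarz inequality, $|\sum_j\alpha_j\mu(g_j)|^2\leq v\|\sum_j\alpha_jg_j\|^2$ for all real $\alpha_j$. The Riesz representation theorem yields $J$ in the closed span of $\mathcal G$. Scores have integral zero, so $\int J=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bound}}]
For a sample on $(0,1)$ with order statistics $\xi_{(1)}\leq\cdots\leq\xi_{(m)}$, define
\[
 Z_m=\sqrt m\,\bigl\{T_m\bigl(h_\gamma(\xi_{(1)}),\ldots,h_\gamma(\xi_{(m)}),0\bigr)-\gamma\bigr\}.
\]
Fix $\tau>0$ with $\tau\neq\gamma$. Let $V>0$ have d.f. $G(u)=\min(u+u^{1+\tau},1)$, and put $X=h_\gamma(V)$. If $G(u)=1/t$, then $U(t)=h_\gamma(u)$ and
\[
 t^{-\gamma}a(t)=\frac{(G(u)/u)^{1+\gamma}}{G'(u)}
 =\frac{(1+u^\tau)^{1+\gamma}}{1+(1+\tau)u^\tau}
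 =1+(\gamma-\tau+o(1))t^{-\tau}.
\]
By \eqref{eq:eta}, Condition \ref{cond1} holds with $A(t)=\tau(\tau-\gamma)t^{-\tau}$. For $s>0$ take $m=\lfloor(sn^\tau)^{1/(\tau+1/2)}\rfloor$, and for $s=0$ take $m=\lfloor\log n\rfloor$. In both cases $m$ runs through all large integers and $\sqrt m(m/n)^\tau\to s$. Thus Condition \ref{cond2} holds with $r=s\tau(\tau-\gamma)$.

Let $V_{(1)}\leq\cdots\leq V_{(n)}$ be the ordered sample. Since $h_\gamma(u\xi)=u^{-\gamma}h_\gamma(\xi)+h_\gamma(u)$, invariance shows that $\sqrt m(T_m-\gamma)$ equals $Z_m$ evaluated at the ratios $V_{(i)}/V_{(m+1)}$, $i\leq m$. Given $V_{(m+1)}=u$, these ratios form an ordered sample from the density
\[
 1+\delta g_\tau(\xi),\qquad g_\tau(\xi)=(1+\tau)\xi^\tau-1,\qquad \delta=\frac{u^\tau}{1+u^\tau}.
\]
As $nV_{(m+1)}/m\to1$ in probability, $\sqrt m\,\delta\to s$ in probability. The function $g_\tau$ is bounded. Hence, for small $\delta$ and $\delta'$, the Hellinger distance between the $m$-fold products of $1+\delta g_\tau$ and $1+\delta'g_\tau$ is $O(\sqrt m|\delta-\delta'|)$. It follows from \eqref{eq:clt} that
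\[
 Z_m\Rightarrow\mathcal N\bigl(s\tau(\tau-\gamma)b(\tau),v\bigr)
 \quad\text{under sampling from }1+sg_\tau/\sqrt m,\qquad s\geq0 .
\]

If $\gamma>-1/2$ we use one more family, namely the laws of $h_\gamma^{-1}(e^{-\delta}h_\gamma(\xi))$ for uniform $\xi$. This is a location family for $\log h_\gamma(\xi)$, whose density is absolutely continuous on $\R$. The score is $g_\gamma/\gamma$, read as $1+\log\xi$ if $\gamma=0$, and the Fisher information is $1/(1+2\gamma)<\infty$. The family is therefore differentiable in quadratic mean \citep[Section 12.2]{LR}. By scale invariance, the law of $Z_m$ does not depend on $\delta$, so $\mu(g_\gamma/\gamma)=0$.

Apply Lemma \ref{lem:lecam} to all these scores and put
\[
 \Psi(z)=\int_0^1J(t)\frac{g_z(t)}{z}\,dt=\frac{1+z}{z}\,\M J(z).
\]
Since $\M J(0)=0$, we have $\Psi\in\mathcal H$ and $\|\Psi\|^2=\|J\|^2\leq v$. Moreover, $\Psi(\tau)=(\tau-\gamma)b(\tau)$ for positive $\tau\neq\gamma$, and $\Psi(\gamma)=0$ if $\gamma>-1/2$. The function $(z-\gamma)/(z+\sigma)$ is the Blaschke factor at $\gamma$ if $\gamma>-1/2$, and is identically one otherwise. In both cases
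\[
 \phi(z)=\frac{z+\sigma}{\sigma(z-\gamma)}\,\Psi(z)
\]
belongs to $\mathcal H$, and $\sigma^2\|\phi\|^2\leq v$. Write $\phi=\M K$. Then \eqref{eq:kernel} holds for all $\tau\geq0$ by continuity, and $\int K=b(0)=1$. Uniqueness follows from the identity theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}
Write $c=c_m$, and let $\widetilde O$ and $\widetilde O_P$ denote bounds up to a power of $\log m$. Note that $NL\to\infty$, and that $L^{-1}$, $N$ and $c^{-N}$ are $\widetilde O(1)$. To prove both parts together, take deterministic kernels $K_m\to K$ in $L^2$ and numbers $\sigma_m\geq1/2$ with $|\sigma_m-\sigma|\leq m^{-1/4}$. Build $\kappa_j$, $q_j$ and $p_j$ from $(K_m,\sigma_m)$, and set $p_{-1}=q_{-1}=0$. For vectors indexed by $0\leq j\leq N$, put
\[
 |x|_*^2=L^{-3}\sum_{j=0}^Nc^{-j}x_j^2,\qquad
 (Dp)_j=p_j-c^\sigma p_{j-1},\qquad
 (Sf)_j=L\int_{c^{j+1}}^{c^j}f(t)dt .
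\]

\begin{lemma}\label{lem:weights}
As $m\to\infty$:
\begin{itemize}
\item[\textup{(a)}] $\sum_j|p_j|=O(1)$ and $\sum_j|p_j-p_{j-1}|=O(L)$;
\item[\textup{(b)}] $\sum_jp_jc^{j\tau}\to\sigma\M K(\tau)/(\sigma+\tau)$ for every $\tau\geq0$;
\item[\textup{(c)}] $|SK|_*\to\|K\|$ and $|Dp-\sigma SK|_*\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
The sequence $(q_j)_{j\geq0}$ is the convolution of $(\kappa_j)$ with a geometric distribution whose mean is at most $2/L$. Hence
\[
 \sum_{j\geq0}|q_j|\leq\|K_m\|,\qquad
 \sum_{j\geq0}jL|q_j|\leq\int_0^1|K_m(t)|\{\log(1/t)+2\}dt=O(1).
\]
The definitions also give, for $0\leq j\leq N$,
\begin{equation}\label{eq:rec}
 p_j-c^{\sigma_m}p_{j-1}=\Bigl(1-\frac jN\Bigr)(1-c^{\sigma_m})\kappa_j-\frac{c^{\sigma_m}q_{j-1}}N .
\end{equation}
Part (a) follows, because $1/N=o(L)$. Part (b) follows from $\sum_{j\geq0}|p_j-q_j|=O(1/(NL))$ and
\[
 \sum_{j\geq0}q_jc^{j\tau}=\frac{1-c^{\sigma_m}}{1-c^{\sigma_m+\tau}}\sum_{j\geq0}\kappa_jc^{j\tau}.
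\]

For (c), let $\bar f$ equal the average of $f$ on each block $(c^{j+1},c^j]$ with $j\leq N$, and zero elsewhere. Then $|Sf|_*^2=L^{-1}(1-c)\|\bar f\|^2$. Thus $|Sf|_*\leq\|f\|$ and $|Sf|_*\to\|f\|$ for $f\in L^2$. The first term on the right of \eqref{eq:rec} is $L^{-1}(1-c^{\sigma_m})S(\chi_mK_m)$, where $\chi_m=(1-j/N)_+$ on block $j$. Since $\chi_mK_m\to K$ in $L^2$, this vector is within $o(1)$ of $\sigma SK$.

For the second term, $\sigma_m\geq1/2$ gives
\[
 \max_{j<N}c^{-j/2}|q_j|\leq\sigma_mL\int_{c^N}^1|K_m(t)|t^{-1/2}dt=o\bigl(L\sqrt{NL}\bigr).
\]
The last step holds because the unit vectors $(NLt)^{-1/2}1_{(c^N,1)}(t)$ tend weakly to zero in $L^2$. The squared norm of the second term is therefore $L^{-3}N^{-1}o(L^3N)=o(1)$. Finally, replacing $c^{\sigma_m}$ by $c^\sigma$ on the left of \eqref{eq:rec} changes the vector by $\widetilde O(m^{-1/4})$ in norm.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:normal}}]
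Represent $X_i^{(n)}=U(1/\xi_{(i)})$, where $\xi_{(1)}<\cdots<\xi_{(n)}$ are uniform order statistics. By R\'enyi's representation, the variables $E_i=i\log(\xi_{(i+1)}/\xi_{(i)})$ are independent and standard exponential. Hence the variables
\[
 W_j=\log\frac{\xi_{(k_j)}}{\xi_{(k_{j+1})}}=\sum_{i=k_{j+1}}^{k_j-1}\frac{E_i}{i},\qquad0\leq j\leq N,
\]
are independent. Uniformly in $j$,
\[
 EW_j=L+\widetilde O(m^{-1}),\qquad \operatorname{Var}W_j=(1+o(1))Lc^{-j}/m .
\]
In particular, $\varepsilon_j=W_j-EW_j$ satisfies $\max_j|\varepsilon_j|=\widetilde O_P(m^{-1/2})$.

Put $f(w)=\log h_\gamma(e^{-w})$. By \eqref{eq:eta}, with probability tending to one,
\begin{align*}
 \log\bigl(X^{(n)}_{k_{j+1}}-X^{(n)}_{k_j}\bigr)
 &=\log\int_{\xi_{(k_{j+1})}}^{\xi_{(k_j)}}Cu^{-\gamma-1}e^{\eta(1/u)}du\\
 &=\log C-\gamma\log\xi_{(k_j)}+f(W_j)+\eta_j ,
\end{align*}
where $\eta_j$ lies between the infimum and the supremum of $\eta(1/u)$ over the range of integration. The uniform convergence theorem for a negative index \citep[Theorem 1.5.2]{BGT} gives $\sqrt m\,\eta(n/(mt))\to-(r/\tau)t^\tau$ uniformly in $0<t\leq2$. Also $\max_{i\leq m+1}|n\xi_{(i)}-i|=o_P(m)$. Therefore
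\begin{equation}\label{eq:etaj}
 \max_j\bigl|\sqrt m\,\eta_j+(r/\tau)c^{j\tau}\bigr|=o_P(1).
\end{equation}
We have $f'(L)\sim1/L$, $\gamma-f'(L)=-c^\gamma f'(L)$, and $f''=O(L^{-2})$ on $[L/2,2L]$. Taylor's formula gives, uniformly in $j<N$,
\begin{align}
 L(P_j-\gamma)&=\gamma(W_j-L)+f(W_{j+1})-f(W_j)+\eta_{j+1}-\eta_j\notag\\
 &=f'(L)(\varepsilon_{j+1}-c^\gamma\varepsilon_j)+\eta_{j+1}-\eta_j+\widetilde O_P(m^{-1}).\label{eq:Pj}
\end{align}
Summing by parts and using Lemma \ref{lem:weights}(a), we obtain
\begin{equation}\label{eq:lin}
 \sqrt m\sum_{j<N}p_j(P_j-\gamma)=Z(p)+\frac{\sqrt m}L\sum_{j=0}^N(p_{j-1}-p_j)\eta_j+o_P(1),
\end{equation}
where
\[
 Z(p)=\frac{\sqrt m\,f'(L)}L\sum_{j=0}^N(p_{j-1}-c^\gamma p_j)\varepsilon_j .
\]
By \eqref{eq:etaj} and Lemma \ref{lem:weights}(a) and (b), the second term on the right of \eqref{eq:lin} equals
\[
 r\,\frac{1-c^\tau}{\tau L}\sum_jp_jc^{j\tau}+o_P(1)=\frac{r\sigma}{\sigma+\tau}\M K(\tau)+o_P(1).
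\]

For every vector with $p_{-1}=p_N=0$,
\[
 \sum_{j=0}^Nc^{-j}(p_{j-1}-c^\gamma p_j)^2=c^{\gamma-\sigma}\sum_{j=0}^Nc^{-j}(p_j-c^\sigma p_{j-1})^2 .
\]
This holds term by term if $\sigma=-\gamma$. If $\sigma=1+\gamma$, both sides expand to
\[
 (c^{-1}+c^{2\gamma})\sum_jc^{-j}p_j^2-2c^\gamma\sum_jc^{-j}p_jp_{j-1}.
\]
Consequently, uniformly over such vectors,
\begin{equation}\label{eq:varZ}
 \operatorname{Var}Z(p)=(1+o(1))|Dp|_*^2 .
\end{equation}
For our weights this tends to $\sigma^2\|K\|^2$, by Lemma \ref{lem:weights}(c). The variable $Z(p)$ is a linear combination of the $E_i-1$ with coefficients $\widetilde O(m^{-1/2})$, so Lindeberg's theorem applies. Since $\sum_jp_j\to1$, the choice $(K_m,\sigma_m)=(K,\sigma)$ proves (i).

Let $p$ and $p'$ come from two sequences $(K_m,\sigma_m)$ as above. Lemma \ref{lem:weights}(c) and \eqref{eq:varZ} give $\operatorname{Var}Z(p-p')\to0$. So the two estimators differ by $o_P(m^{-1/2})$. By \eqref{eq:Pj}, $P_0-\gamma=\widetilde O_P(m^{-1/2})$. Hence, with probability tending to one, $\bar\gamma$ is one of the two deterministic numbers $m^{-1/4}\lfloor m^{1/4}\gamma\rfloor$ and $m^{-1/4}(\lfloor m^{1/4}\gamma\rfloor+1)$. Each of them gives a sequence $(K_m,\sigma_m)$ as above, with $K=K_\gamma$. This proves (ii).
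\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For $\phi\in\mathcal H$ with $\phi(0)=1$, the set
\[
 \mathcal F(\phi)=\{\psi\in\mathcal H:\ \psi(0)=1,\ |\psi|\leq|\phi|\text{ on }I\}
\]
is closed and convex, and it contains $\phi$. It therefore has a unique element $\phi^*$ of least norm. We call $\phi$ \textit{minimal} if $\phi^*=\phi$. Since $\mathcal F(\phi^*)\subset\mathcal F(\phi)$, the function $\phi^*$ is always minimal. For a sequence $(\tau_j)$ as in Theorem \ref{thm:main}, put
\[
 \Pi(z)=\prod_j\frac{1-z/\tau_j}{1+z/(1+\tau_j)} .
\]
This is $\prod_j(1+1/\tau_j)$ times a Blaschke product for $\HH$.

\begin{lemma}\label{lem:inner}
Let $0<\theta\leq1$, and let $\phi_0\in\mathcal H$ with $\phi_0(0)=1$. Then $\phi=\theta^z\Pi\phi_0$ is minimal if and only if $\phi_0$ is minimal, and
\begin{equation}\label{eq:norm}
 \|\phi\|^2=\theta^{-1}\prod_j(1+1/\tau_j)^2\,\|\phi_0\|^2 .
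\end{equation}
\end{lemma}

\begin{proof}
Multiplication by $\theta^z\Pi$ maps $\mathcal F(\phi_0)$ into $\mathcal F(\phi)$, and it scales all squared norms by the constant in \eqref{eq:norm}. It suffices to show that this map is onto.

Let $\psi=\M k\in\mathcal F(\phi)$. Then $\psi(\tau)=O(\theta^\tau)$ as $\tau\to\infty$. The classical theorem on bounded moments now shows that $k=0$ almost everywhere on $(\theta,1)$; we recall the argument. The entire function $\int_\theta^1k(t)(t/\theta)^zdt$ has exponential type and is bounded for $\operatorname{Re}z\leq0$. It is also bounded on the positive axis, where it equals $\theta^{-z}\psi(z)-\int_0^\theta k(t)(t/\theta)^zdt$. By the Phragm\'en--Lindel\"of principle it is bounded in the two remaining quadrants, and so it is constant. Its limit at $-\infty$ is zero, which proves the claim.

Thus $\theta^{-z}\psi\in\mathcal H$. The inequality $|\psi|\leq|\phi|$ on $I$ forces $\psi$ to vanish at each $\tau_j$ to at least the same order as $\Pi$. Hence $\psi_0=\theta^{-z}\psi/\Pi\in\mathcal H$, and $|\psi_0|\leq|\phi_0|$ on $I$ by continuity.
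\end{proof}

Next we recall the canonical factorization \citep[Chapter 11]{Duren}. Write $\zeta=z+1/2=x+iy$, and let $\zeta_l$ be the zeros of $\phi$ in this coordinate. Then
\begin{equation}\label{eq:canon}
 \log|\phi(z)|=x\log\theta-\sum_l\log\Bigl|\frac{\zeta+\bar\zeta_l}{\zeta-\zeta_l}\Bigr|
 +\int_\R\frac{x\,\nu(du)}{x^2+(y-u)^2}.
\end{equation}
Here $0<\theta\leq1$, $\sum_l\operatorname{Re}\zeta_l/(1+|\zeta_l|^2)<\infty$, and $\nu$ is a signed measure with $\int(1+u^2)^{-1}|\nu|(du)<\infty$. Moreover, $\theta^{-z}\phi\in H^2$. For $\phi\in\mathcal H$, the zeros are symmetric about the real axis and $\nu$ is even.

We call $\phi$ \textit{reduced} if $\phi(0)=1$, $\theta=1$, and $\phi$ has no zero in $I$. Any $\phi\in\mathcal H$ with $\phi(0)=1$ can be written as $\theta^z\Pi\phi_0$ with $\phi_0$ reduced. For this, take the $\tau_j$ to be the zeros of $\phi$ in $I$; the condition on the $\zeta_l$ gives $\sum_j1/\tau_j<\infty$.

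A reduced function may still decay quickly along the real axis, and then few perturbations of it stay in $\mathcal F(\phi)$. The next lemma provides enough of them.

\begin{lemma}\label{lem:mult}
Let $\phi\in\mathcal H$ be reduced. There are analytic functions $M_k$ on $\HH$, real on the real axis, and constants $C_k$, such that $|M_k|\leq1$, $M_k\to1$ pointwise, and $0<M_k\leq C_k|\phi|$ on $I$.
\end{lemma}

\begin{proof}
Let $k>\tau_*+1$, and let $\nu_-$ be the negative part of $\nu$. Take the Blaschke product over the zeros with $|\zeta_l|>k$, and multiply it by a zero-free function, so as to obtain an analytic $M_k$ with $M_k(0)>0$ and
\[
 \log|M_k(z)|=-\sum_{|\zeta_l|>k}\log\Bigl|\frac{\zeta+\bar\zeta_l}{\zeta-\zeta_l}\Bigr|
 -\int_{|u|>k}\frac{x\,\nu_-(du)}{x^2+(y-u)^2}.
\]
Then $|M_k|\leq1$. By symmetry, $M_k$ is real on the real axis. It has no real zeros, so it is positive there. The sum and the integral in \eqref{eq:canon} converge absolutely at $z=0$, which gives $M_k(0)\to1$. Montel's theorem and the maximum principle then give $M_k\to1$ on $\HH$.

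Let $z=\tau$ be real with $x=\tau+1/2\geq2k$. If $|\zeta_l|\leq k$, then
\[
 \log\Bigl|\frac{x+\bar\zeta_l}{x-\zeta_l}\Bigr|
 =\frac12\log\Bigl(1+\frac{4x\operatorname{Re}\zeta_l}{|x-\zeta_l|^2}\Bigr)\leq\frac{8\operatorname{Re}\zeta_l}{x}.
\]
Since $\theta=1$, it follows that
\[
 \log\frac{M_k(\tau)}{|\phi(\tau)|}\leq\frac1x\Bigl(8\sum_{|\zeta_l|\leq k}\operatorname{Re}\zeta_l+\nu_-[-k,k]\Bigr),
\]
and the bracket is finite. On the remaining compact part of $I$, $|\phi|$ is bounded away from zero.
\end{proof}

\begin{prop}\label{prop:min}
A function $\phi\in\mathcal H$ with $\phi(0)=1$ is minimal if and only if $\phi=\theta^z\Pi\,\M K^\pi$, with $\theta$, $(\tau_j)$ and $\pi$ as in Theorem \ref{thm:main}.
\end{prop}

\begin{proof}
\textit{Sufficiency.} By Lemma \ref{lem:inner} we may take $\phi=\M K^\pi$, which is positive on $I$. Let $\M(K^\pi+h)\in\mathcal F(\phi)$. Then $\M h(0)=0$ and $\M h\leq0$ on $I$. Hence $\langle K^{(0)},h\rangle=0$. For $0<x<1$ with $x\leq1/(1+\tau_*)$,
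\[
 \langle K^{(x)},h\rangle=-\frac{\M h(1/x-1)}{1-x}\geq0 .
\]
The value $x=1$ occurs only if $\tau_*=0$, and then $\langle K^{(1)},h\rangle=-(\M h)'(0)\geq0$. Thus $\langle K^\pi,h\rangle\geq0$, and $\|K^\pi+h\|^2\geq\|K^\pi\|^2+\|h\|^2$.

\textit{Necessity.} By Lemma \ref{lem:inner} we may assume that $\phi=\M K$ is reduced and minimal. Let $\epsilon\in\{-1,1\}$ be its sign on $I$. Take any real $h\in L^2(0,1)$ with
\begin{equation}\label{eq:cone}
 \M h(0)=0,\qquad\epsilon\,\M h\leq0\ \text{ on }I .
\end{equation}
We have $|\M h|\leq\|h\|$ on $I$. By Lemma \ref{lem:mult}, $\phi+sM_k\M h\in\mathcal F(\phi)$ for all small $s>0$. Minimality gives $\langle\phi,M_k\M h\rangle\geq0$. The functions $M_k\M h$ are bounded in $H^2$ and converge pointwise to $\M h$, so they converge weakly. We conclude that $\langle K,h\rangle\geq0$ for every $h$ satisfying \eqref{eq:cone}.

By the bipolar theorem, $K$ lies in the closed convex cone generated by the constants $\pm1$ and the functions $-\epsilon t^\tau$, $\tau\in I$. Hence $g(s)=\epsilon K(e^{-s})$ is the almost everywhere limit of smooth functions $g_k$ with
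\[
 g_k'(s)=\int_Ie^{-us}\mu_k(du),\qquad\mu_k\geq0 .
\]
The $g_k$ are concave. They therefore converge locally uniformly on $(0,\infty)$ to a concave version of $g$, and $g_k'\to g'$ outside a countable set. The $g_k'$ are convex, so they also converge locally uniformly. By the extended continuity theorem for Laplace transforms \citep[Section XIII.1]{Feller}, and because $I$ is closed,
\[
 g'(s)=\int_Ie^{-us}\mu(du),\qquad s>0,
\]
for a positive measure $\mu$.

In particular, $g$ is nondecreasing. If $g(0+)<0$, then
\[
 \epsilon\,\phi(\tau)=\int_0^\infty g(s)e^{-(1+\tau)s}ds
\]
would be negative for large $\tau$, contrary to the definition of $\epsilon$. So $g\geq0$, and $\int K=1$ forces $\epsilon=1$. Thus $K(e^{-s})$ is a Bernstein function. Tonelli's theorem gives
\begin{equation}\label{eq:stieltjes}
 \phi(\tau)=\frac1{1+\tau}\Bigl\{g(0+)+\int_I\frac{\mu(du)}{1+u+\tau}\Bigr\},\qquad\tau\geq0 .
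\end{equation}
Let $\pi$ be the sum of a mass $g(0+)$ at zero and the image of $\mu(du)/(1+u)$ under $u\mapsto1/(1+u)$. Then $\pi$ is carried by $[0,1/(1+\tau_*)]$, and it has total mass $\phi(0)=1$. By \eqref{eq:Kx2}, $\phi=\M K^\pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $K$ be the kernel of $T$ and put $\phi=\M K$. By Proposition \ref{prop:min}, \eqref{eq:norm} and \eqref{eq:Kx2}, the pair $(b,v)$ has the form \eqref{eq:b}--\eqref{eq:v} if and only if
\begin{equation}\label{eq:crit}
 \phi\text{ is minimal and }v=\sigma^2\|\phi\|^2 .
\end{equation}
Theorem \ref{thm:normal} shows that all these pairs are realized.

Suppose that \eqref{eq:crit} holds. Let $T'$ be standard with $R_{T'}\leq R_T$ on $I$. Denote its variance by $v'$ and the Mellin transform of its kernel by $\psi$. Put $w=v'/v>0$, and choose $\vartheta\in(0,1]$ with $\vartheta w\leq1$. The risk inequality says that $(\vartheta w)^z\psi\in\mathcal F(\vartheta^z\phi)$. By Theorem \ref{thm:bound},
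\[
 \sigma^2\|(\vartheta w)^z\psi\|^2\leq\frac{v'}{\vartheta w}=\frac v\vartheta=\sigma^2\|\vartheta^z\phi\|^2 .
\]
The function $\vartheta^z\phi$ is minimal, by Lemma \ref{lem:inner}. Hence $w^z\psi=\phi$, and so $R_{T'}=R_T$. Thus $T$ is admissible.

Suppose that \eqref{eq:crit} fails. Then $\sigma^2\|\phi^*\|^2<v$, by Theorem \ref{thm:bound}. Choose $\vartheta\in(0,1)$ so that $v'=\sigma^2\|\phi^*\|^2/\vartheta<v$. Apply Theorem \ref{thm:normal} to the kernel with Mellin transform $\vartheta^z\phi^*$. The resulting estimator satisfies \eqref{eq:crit}, so it is admissible. Its variance is $v'$, and $|b'(\tau)|\leq\vartheta^\tau|b(\tau)|$ on $I$. The zeros of $b$ are isolated, so this estimator dominates $T$. This proves both (i) and (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:test}}]
The integral $\int(1+xz)^{-1}\pi(dx)$ has positive real part on $\HH$. So the only zeros of a minimal function are the $\tau_j$, which gives (a). If $b>0$, the product $\Pi$ is empty, and minimality means that $K(t)=\theta^{-1}K^\pi(t/\theta)$ on $(0,\theta)$ and $K=0$ elsewhere. By \eqref{eq:Kx} and the computation \eqref{eq:stieltjes}, the $K^\pi$ are exactly the kernels that are Bernstein functions of $\log(1/t)$. The bounds \eqref{eq:sandwich} follow from \eqref{eq:Kx2}.
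\end{proof}

\section{Proof of Theorem \ref{thm:heavy}}\label{app:heavy}
Appendix \ref{app:main} and the proof of Theorem \ref{thm:bounded} use the statistical model only through Theorems \ref{thm:bound} and \ref{thm:normal}(i). It suffices to prove the analogues of these two results.

For the variance bound, follow Appendix \ref{app:bound} with $X=V^{-\gamma}$ and any $\tau>0$. Scale invariance again makes $T_m$ a function of the ratios $V_{(i)}/V_{(m+1)}$. Now
\[
 \frac{a(t)}{U(t)}=\frac{\gamma\,G(u)}{u\,G'(u)}=\gamma-(\gamma\tau+o(1))t^{-\tau},
\]
so $r=-s\gamma\tau$. Lemma \ref{lem:lecam}, applied to the scores $g_\tau$ alone, gives $\Psi\in\mathcal H$ with $\|\Psi\|^2\leq v$ and $\Psi(\tau)=-\gamma b(\tau)$. Define $K$ by $\M K=-\Psi/\gamma$.

For attainment, let $w_i=\int_{(i-1)/m}^{i/m}K(t)dt$, and use the notation of Appendix \ref{app:normal}. Integrating $(\log U)'$ gives
\[
 i\log\bigl(X_i^{(n)}/X_{i+1}^{(n)}\bigr)=(\gamma+\eta_i)E_i ,
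\]
where $\eta_i$ is an average of $a(t)/U(t)-\gamma$ over $1/\xi_{(i+1)}\leq t\leq1/\xi_{(i)}$. As in \eqref{eq:etaj}, $\max_{i\leq m}|\sqrt m\,\eta_i-r(i/m)^\tau|=o_P(1)$. Since $\sum_iw_i=1$ and $\sum_i|w_i|\leq\|K\|$, the error of \eqref{eq:cdm}, multiplied by $\sqrt m$, equals
\[
 \gamma\sqrt m\sum_{i=1}^mw_i(E_i-1)+r\sum_{i=1}^mw_i(i/m)^\tau E_i+o_P(1).
\]
Because $K\in L^2$, we have $m\sum_iw_i^2\to\|K\|^2$ and $m\max_iw_i^2\to0$. The first term tends in law to $\mathcal N(0,\gamma^2\|K\|^2)$ by Lindeberg's theorem. The second tends in probability to $r\M K(\tau)$. \qed

\end{document}
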